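# Exact Tests of the Mediation Effect with Many Mediators: Existence and the Price in Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of the overall mediation effect are usually kept valid at the singular point of the null hypothesis by being made conservative. We ask whether the rejection probability can instead equal the nominal level at every null point, in finite samples, and what this costs. We work in the Gaussian linear model with one exposure, $p$ mediators, $n$ observations and unknown error covariances. Whenever $n-p$ exceeds a constant, we construct a test that is exactly similar and strictly unbiased. As $p$ and $n-p$ grow, its power approaches that of the least-squares $z$-test, uniformly over all parameters. For $p$ proportional to $n$, no unbiased test has better local minimax power, even if unbiasedness is required only over sparse mediator–outcome coefficients. For $p>n$, every test that is similar over $s$-sparse coefficients fails to detect some effects of order $\sqrt{s/n}$. With a diverging sparsity bound, exact level and root-$n$ power are therefore compatible precisely when $\lim p/n<1$.

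## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through intermediate variables [2]. In genomics and imaging, such variables are often about as numerous as the subjects, or more so. For an exposure $A\in\mathbb R^n$, mediators $M\in\mathbb R^{n\times p}$ and an outcome $Y\in\mathbb R^n$, the linear structural equation model is
$$M=A\beta^\top+E,\qquad Y=A\theta_A+M\theta+Z. \tag{1}$$
The rows of $E$ have covariance $\Sigma$, and the entries of $Z$ have variance $\sigma^2$. Under the usual no-confounding assumptions, $\gamma=\beta^\top\theta$ is the natural indirect effect [3]. We study the problem
$$\mathrm H_0:\gamma=0\quad\text{versus}\quad \mathrm H_a:\gamma\ne0. \tag{2}$$

The null hypothesis is singular at $\beta=\theta=0$. The normal approximation behind Sobel's test [4] fails there, and the high-dimensional tests of [5, 6] do not cover that point. The recent method of [7] for dense coefficients also excludes it, and takes $\Sigma$ as known. Lin, Guo, Sun and Lin [1] cover the whole null hypothesis, for sparse $\theta$ and possibly dense $\beta$. They debias a Lasso estimator and add a ridge to its estimated variance. Their guarantee is that the limiting rejection probability is at most $\alpha$, and they attribute the lower power in their simulations to the demand for validity at all null points.

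This raises a question. *Can a test of (2) reject with probability exactly $\alpha$ at every null point, and how much power can it keep as the number of mediators grows?* Such a test is called *similar*. A valid test that is not similar is biased, because its power falls below $\alpha$ near any null point at which it is conservative.

For one mediator, similar tests were found in [8, 9, 10], in the Gaussian limit experiment and at levels with $1/\alpha$ an integer. Those constructions use the fact that the null set is the union of two axes. For $p\ge2$ the null set is an irreducible quadric, and at most of its points nonzero pathways cancel. We know of no earlier exactly similar test with nontrivial power in this case.

Our answer is expressed through
$$V=\frac{\theta^\top\Sigma\theta}{n}+\frac{\sigma^2(\beta^\top\Sigma^{-1}\beta+p/n)}{n-p},\qquad \pi(\mu)=\mathbb P\{|N(\mu,1)|>z_{\alpha/2}\}, \tag{3}$$
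where $\|A\|^2=n$. It has three parts.

1. If $n-p$ exceeds a constant, there is an exactly similar and strictly unbiased test. Its power is close to $\pi(\gamma/\sqrt V)$, and for large $p$ this holds at every parameter (Theorem 1).
2. If $p>n$, similarity over $s$-sparse $\theta$ forces a detection boundary of order at least $\sqrt{s/n}$. Without sparsity, it forces the power to equal $\alpha$ everywhere (Theorem 2).
3. If $p/n\to\kappa\in(0,1)$, then $\pi(\gamma/\sqrt V)$ is the best local minimax power of an unbiased test, even in the sparse model (Theorem 3).

Table 1 compares the guarantees.

**Table 1.** Null rejection probabilities of tests of (2).

| Method | Mediators | Null rejection probability |
|---|---|---|
| [8, 9, 10] | $p=1$ | $\alpha$ in the limit experiment, for integer $1/\alpha$ |
| [1] | $p$ large, $\theta$ sparse | At most $\alpha$ asymptotically |
| [7] | $p\asymp n$, $\Sigma$ known | $\alpha$ asymptotically, if $\beta$ and $\theta$ stay away from zero |
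| Theorem 1 | $1\le p\le n-n_0$ | Exactly $\alpha$ in finite samples, for any $\alpha$ |

Producing similar tests with differential operators is an idea of Wijsman [11], developed by Linnik [12]. We apply two operators of Stein type [13] to a nonnegative function, which also yields unbiasedness. The main difficulty is to keep the result between zero and one when $\Sigma$ is unknown and $p$ is comparable to $n$. The upper bounds on power start from Neyman structure [14]. Their closest antecedent is the observation of Ben-Haim and Eldar [15] that sparsity does not lower the Cramér–Rao bound at a vector whose support is not maximal. We use a version of this phenomenon for derivatives of high order.

Section 2 constructs the test, Section 3 states the results, and Section 4 discusses their limits. Proofs and lemmas are in Appendices A and B.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\|v\|_0$ for the number of nonzero entries. The upper $\alpha/2$ normal quantile is $z_{\alpha/2}$, and $P=I_n-AA^\top/n$. A test is a measurable function $\phi$ of the data with values in $[0,1]$. It is *unbiased* if $\mathbb E\phi\le\alpha$ under $\mathrm H_0$ and $\mathbb E\phi\ge\alpha$ under $\mathrm H_a$. By continuity of power, unbiased tests are similar.

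## 2 Testing the Mediation Effect Exactly

### 2.1 Estimating the Mediation Effect by Least Squares

Put $\nu=n-p-3$, $\lambda=\nu/n$, $\hat\beta=M^\top A/n$ and $x=\sqrt n\,\hat\beta$. For a positive definite matrix $W$, a vector $\vartheta$ and a number $\rho>0$, define
$$Q=\sqrt{\nu/\rho}\;x^\top\vartheta,\quad X=\nu x^\top W^{-1}x,\quad K=\lambda\,\vartheta^\top W\vartheta/\rho,\quad J=X+K-\lambda p. \tag{4}$$
Let $\bar Q,\bar X,\bar K,\bar J$ be the values of (4) at the least-squares triple
$$\bar W=M^\top PM,\qquad \hat\theta=\bar W^{-1}M^\top PY,\qquad \bar\rho=\|P(Y-M\hat\theta)\|^2/\nu .$$
The studentized product estimator is
$$T=\frac{\bar Q}{\sqrt{\bar J}}=\frac{\hat\beta^\top\hat\theta}{\sqrt{\hat V}},\qquad \hat V=\bar\rho\,\hat\beta^\top\bar W^{-1}\hat\beta+\frac{\hat\theta^\top\bar W\hat\theta-p\bar\rho}{n^2},$$
with $T=0$ if $\bar J\le0$. The rule $|T|>z_{\alpha/2}$ has only an approximate level. We modify it so that the level becomes exact.

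### 2.2 Test Procedure

If $z\sim N(\mu,1)$, then $\mathbb E[(z-\partial_z)^2f]=\mu^2\,\mathbb Ef$. For positive $f$, the function $\alpha+(z-\partial_z)^2f$ is therefore an unbiased test of $\mu=0$, provided that it lies in $[0,1]$. We carry this identity over to (1) in three steps.

*Step 1: a smooth target.* Fix a tolerance $\eta\in(0,1)$. Choose a smooth, even, nonconstant function $\varphi:\mathbb R\to(0,1)$ that is nondecreasing on $[0,\infty)$ and constant for large $|z|$. With $\zeta\sim N(0,1)$, require
$$\mathbb E\varphi(\zeta)=\alpha,\qquad \sup_\mu\mathbb E\big|\varphi(\mu+\zeta)-\mathbb I\{|\mu+\zeta|>z_{\alpha/2}\}\big|\le\eta/2. \tag{5}$$
To obtain $\varphi$, smooth the indicator, adjust its threshold to restore the level, and mix the result with the constant $\alpha$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. For a number $d\ge p$, set
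$$f(z)=\int_0^\infty t\{\varphi(z+t)-\alpha\}e^{-zt-t^2/2}\,dt,\qquad H(Q,J)=\frac{\chi(J/d)}{J}\,f\Big(\frac Q{\sqrt J}\Big),$$
where $H=0$ for $J\le d/4$. Lemma 1 shows that $f>0$.

*Step 2: two held-out rows.* Let the columns of $O\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $A^\perp$. Denote the first two rows of $O^\top M$ by $e_1^\top,e_2^\top$. On the other $n-3$ rows, regress $O^\top Y$ on $O^\top M$. Let $W$ be the Gram matrix, $\vartheta$ the fitted coefficient, and $\nu\rho$ the residual sum of squares. Define operators on functions of $(x,\vartheta,\rho)$ by
$$\mathcal S=\frac{\nu-2}{\nu\rho}+\frac2\nu\partial_\rho,\qquad \mathcal D_i=\sqrt\nu\,(x-e_ie_i^\top\nabla_x)^\top(\vartheta\,\mathcal S-W^{-1}\nabla_\vartheta),\quad i=1,2.$$

*Step 3: averaging.* With $dO$ the uniform distribution on such bases, set
$$\Psi=\mathcal D_1\mathcal D_2\{\rho H(Q,J)\},\qquad \phi_\alpha=\alpha+\int\Psi\,dO. \tag{6}$$
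The test rejects $\mathrm H_0$ with probability $\phi_\alpha$.

The matrices $e_ie_i^\top$ stand in for the unknown $\Sigma$ without introducing bias. They make $\Psi$ unbounded, and the average in (6) restores boundedness.

## 3 Theoretical Results

### 3.1 Assumptions

We assume the following throughout.

**(A1)** The vector $A$ is fixed and scaled so that $\|A\|^2=n$. The rows of $E$ are i.i.d. $N_p(0,\Sigma)$ with $\Sigma$ positive definite, and $Z\sim N_n(0,\sigma^2I_n)$ is independent of $E$, with $\sigma>0$.

Theorem 1 needs nothing else. The bounds on power concern the smaller parameter space
$$\Xi(s)=\{(\beta,\theta,\theta_A,\Sigma,\sigma):\ \|\theta\|_0\le s,\ \Sigma\in\mathcal O,\ \sigma=1\}.$$
Here $\mathcal O$ is any nonempty open set of positive definite matrices, such as an arbitrarily small neighborhood of $I_p$. The bounds then also apply to tests that are similar or unbiased on a larger space.

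### 3.2 Exact Validity and Power

**Theorem 1.** For $\alpha,\eta\in(0,1)$ there is $n_0=n_0(\alpha,\eta)$ such that the following hold whenever $p\ge1$, $n-p\ge n_0$ and $d=\max(p,n_0)$.

- *(Validity.)* Almost surely $0<\phi_\alpha<1$. At every parameter,
$$\mathbb E\phi_\alpha=\alpha+\frac{n\nu\gamma^2}{\sigma^4}\,\mathbb E[\rho H(Q,J)]. \tag{7}$$
Hence $\mathbb E\phi_\alpha=\alpha$ if $\gamma=0$, and $\mathbb E\phi_\alpha>\alpha$ if $\gamma\neq0$.
- *(Power.)* At every parameter with $\mathcal I:=n(n-p)V/\sigma^2\ge n_0$,
$$\mathbb E\big|\phi_\alpha-\mathbb I\{|T|>z_{\alpha/2}\}\big|\le\eta,\qquad |\mathbb E\phi_\alpha-\pi(\gamma/\sqrt V)|\le\eta.$$

Since $\mathcal I\ge p$, the power statement covers all parameters once $p\ge n_0$. This includes the singular point, dense or arbitrarily large coefficients, and ill-conditioned $\Sigma$. If $\min(p,n-p)\to\infty$, we may let $\eta\to0$ slowly. The power is then $\pi(\gamma/\sqrt V)+o(1)$ uniformly, while the level remains exact.

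### 3.3 The Price of Exactness

The variance $V$ diverges as $p$ approaches $n$. Sparsity is the usual remedy, but the next theorem shows that a similar test can make little use of it.

**Theorem 2.** Let $n,p\ge1$, and let $\phi$ be similar on $\Xi(s)$. Consider a point of $\Xi(s)$ with $\beta\ne0$ and $\theta=\theta_0+h$, where $\beta^\top\theta_0=0$ and $r=s-\|\theta_0\|_0\ge1$. Then
$$|\mathbb E\phi-\alpha|\le\frac{|\gamma|\sqrt{(n-p+1)_+}}{\|\beta\|_{\Sigma^{-1}}}+\left\{\frac{e(n+r)\|h\|_\Sigma^2}{r}\right\}^{r/2}. \tag{8}$$
If $s=p$, the second term can be omitted. In particular, without sparsity and with $p>n$, every similar test has power identically $\alpha$.

For example, take $p=2n$, $s=\lfloor n^{1/3}\rfloor$ and $\Sigma=I_p$. Let $\beta$ be the first coordinate vector and $\theta=\gamma\beta$. The power bound stated in [1] tends to one when $|\gamma|\gg\sqrt{\log n/n}$. By (8), the power of every similar test tends to $\alpha$ even at $|\gamma|=\frac13\sqrt{s/n}\asymp n^{-1/3}$. A test with finite-sample level $\alpha$ that detects such an effect must be strictly conservative somewhere.

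We now give the sharp constant. Consider sequences $\beta_0,\theta_0,h,\theta_A$ and $\Sigma\in\mathcal O$, indexed by $n$, that satisfy two conditions.

**(B1)** $\beta_0^\top\theta_0=0$ and $\beta_0^\top h=\delta$ for a fixed $\delta\ne0$. Moreover, $\|h\|_\Sigma=O(1)$, $\|\beta_0\|^2_{\Sigma^{-1}}\to b<\infty$ and $\|\theta_0\|_\Sigma^2\to\sigma_E^2<\infty$.

**(B2)** $s-|\operatorname{supp}(\theta_0)\cup\operatorname{supp}(h)|\to\infty$, however slowly.

Let $\mathcal B_\epsilon$ consist of all $\beta$ such that $\|\beta-\beta_0\|_{\Sigma^{-1}}\le\epsilon$ and $\beta-\beta_0$ is orthogonal to $\theta_0$ and $h$. With $\theta=\theta_0+h/\sqrt n$, each such $\beta$ gives $\gamma=\delta/\sqrt n$. Write $\mathrm{Pow}_\epsilon(\phi)$ for the infimum of $\mathbb E\phi$ over these alternatives.

**Theorem 3.** Assume (B1) and (B2), and let $p/n\to\kappa\in(0,\infty]$. Put
$$v_\kappa=\sigma_E^2+\frac{b+\kappa}{1-\kappa}\quad\text{if }\kappa<1,\qquad v_\kappa=\infty\quad\text{if }\kappa\ge1.$$
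For every $\epsilon>0$ and every sequence of tests $\phi_n$ that are unbiased on $\Xi(s)$,
$$\limsup_{n\to\infty}\mathrm{Pow}_\epsilon(\phi_n)\le\pi(\delta/\sqrt{v_\kappa}).$$
For $\kappa<1$, the test (6), with $\eta\to0$ slowly, satisfies
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\mathrm{Pow}_\epsilon(\phi_\alpha)=\pi(\delta/\sqrt{v_\kappa}).$$

Thus a test that ignores sparsity is optimal among unbiased tests that know the sparsity bound. For $\kappa\ge1$ the optimal power is $\pi(0)=\alpha$.

## 4 Concluding Remarks

The singular null point does not by itself force a test to be conservative. Any fixed number of mediators can be handled exactly. For growing $p$ and $n-p$, exactness costs nothing asymptotically relative to least squares. What an exact test gives up is the local benefit of sparsity, which becomes decisive at $p=n$. The proof of Theorem 2 keeps $\beta$ fixed, so it also applies to a known linear contrast in sparse regression with a Gaussian design of unknown covariance.

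The results have several limits. They assume Gaussian errors and one exposure. The test (6) is randomized and $n_0$ is not explicit, so Theorem 1 is primarily an existence result. For small $p$, its power near the singular point is only shown to exceed $\alpha$. Theorems 2 and 3 concern exact equality of the level and do not rule out approximately similar tests. Finally, we have not determined whether a similar test can attain the order $\sqrt{s/n}$ when $p>n$.

## Appendix A Proofs for Theorems 1–3

Notation introduced inside a proof is local to it.

**Proof of Theorem 1.** The range of $\varphi$ is a compact subinterval of $(0,1)$ containing $\alpha$. This interval also contains $\alpha+\chi(\bar J/d)\{\varphi(T)-\alpha\}$. Since $\min(\nu,d)\ge n_0-3$, Lemma 2 gives $0<\phi_\alpha<1$ for large $n_0$. It also gives $\mathbb E|\Psi|<\infty$, because the law of $\Psi$ does not depend on $O$.

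Fix $O$ and condition on $W$. The following variables are then independent:
$$x\sim N(\sqrt n\beta,\Sigma),\quad \vartheta\sim N(\theta,\sigma^2W^{-1}),\quad \rho\sim\sigma^2\chi^2_\nu/\nu,\quad e_1,e_2\sim N(0,\Sigma).$$
For a function $F$ not involving $e_i$, integration by parts gives
$$\mathbb E[\mathcal SF]=\sigma^{-2}\mathbb EF,\qquad \mathbb E[(\vartheta\mathcal S-W^{-1}\nabla_\vartheta)F]=\sigma^{-2}\theta\,\mathbb EF,$$
$$\mathbb E[(x-e_ie_i^\top\nabla_x)F]=\sqrt n\,\beta\,\mathbb EF.$$
Hence $\mathbb E[\mathcal D_iF]=\sqrt{n\nu}\,\gamma\sigma^{-2}\mathbb EF$.

Apply this with $i=1$, $F=\mathcal D_2(\rho H)$, and then with $i=2$, $F=\rho H$. The functions and derivatives involved are bounded by polynomials of fixed degree in $\|x\|,\|\vartheta\|,\|e_i\|,\rho$ and $1/\rho$. The integrations by parts are therefore legitimate for large $\nu$. Averaging over $W$ and $O$ proves (7). The expectation in (7) is positive because $f>0$ and $\mathbb P(J>d/2)>0$.

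For the power, take any sequence with $\nu\to\infty$ and $\mathcal I\ge d\to\infty$. By invariance, assume $\Sigma=I_p$ and $\sigma=1$. Then
$$\mathcal I=p+n\|\beta\|^2+(n-p)\|\theta\|^2,\qquad \bar\rho\to1\ \text{in probability}.$$
The variable $x^\top\bar W^{-1}x$ is $\|x\|^2$ divided by an independent $\chi^2_{n-p}$ variable. Thus $\bar X=p+n\|\beta\|^2+o_P(\mathcal I)$.

Given $M$, the variable $\hat\theta^\top\bar W\hat\theta$ is noncentral $\chi^2_p$, with noncentrality $\theta^\top\bar W\theta=n\|\theta\|^2\{1+o_P(1)\}$. Thus $\bar K-\lambda p=\nu\|\theta\|^2+o_P(\mathcal I)$. It follows that $\bar J/\mathcal I\to1$ in probability, and $\mathbb P\{\chi(\bar J/d)=1\}\to1$.

Finally, for a standard normal $\zeta$ independent of $M$,
$$\sqrt{\bar\rho}\,\bar Q=\sqrt{n\nu}\,\gamma+\sqrt\nu\,(x-\sqrt n\beta)^\top\theta+\sqrt{\bar X}\,\zeta.$$
Along a subsequence with $\gamma/\sqrt V\to\mu$, we obtain $T\Rightarrow N(\mu,1)$ if $\mu$ is finite, and $|T|\to\infty$ in probability otherwise. By Lemma 2 and (5), both quantities in the power statement have limit superior at most $\eta/2$. Since the sequence was arbitrary, both are at most $\eta$ for sufficiently large $n_0$. ∎

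**Proof of Theorem 2.** Take $F$ from Lemma 3 with $\tau=\theta_A+\gamma$ and $S_0=\operatorname{supp}(\theta_0)$. Then $\mathbb E\phi-\alpha=\mathbb EF(h)$.

Choose $v\perp\beta$ so that $Ev$ is the orthogonal projection of $Eh$ onto the subspace $\mathcal L=\{Ev':v'\perp\beta\}$. Then $\|Ev\|\le\|Eh\|$, and Lemma 3 gives
$$|F(h)|\le\operatorname{dist}(Eh,\mathcal L)+\|Eh\|^r/\sqrt{r!}.$$
The last term is absent if $s=p$.

After whitening, the component of $h$ along $\beta$ has length $|\gamma|/\|\beta\|_{\Sigma^{-1}}$. Its image under $E$ is an isotropic Gaussian vector independent of $\mathcal L$, and $\dim\mathcal L=\min(n,p-1)$. Therefore
$$\mathbb E\operatorname{dist}^2(Eh,\mathcal L)=\gamma^2(n-p+1)_+/\|\beta\|^2_{\Sigma^{-1}}.$$
Also,
$$\mathbb E\|Eh\|^{2r}=\|h\|_\Sigma^{2r}\prod_{j=0}^{r-1}(n+2j)\le\|h\|_\Sigma^{2r}(n+r)^r.$$
The Cauchy–Schwarz inequality and $r!\ge(r/e)^r$ yield (8). ∎

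**Proof of Theorem 3.** By (B1), $b>0$. For $\kappa\ge1$, apply (8) at $\beta_0$ with $h/\sqrt n$ in place of $h$; both terms tend to zero. For $\kappa<1$, attainment follows from Theorem 1 and (3). It remains to prove the upper bound for $\kappa<1$.

The conclusions of Lemma 3 involve only $\beta^\top v$, $Ev$ and $Eh$, so they survive a linear change of the mediators. We may therefore compute with $\Sigma=I_p$. Pass to a subsequence that realizes the limit superior and on which $\|h\|^2\to\ell$.

*Step 1: a two-parameter family.* Let $\Pi$ be the projection onto $\{\theta_0,h\}^\perp$, and let $g\sim N(0,\Pi)$ be independent of $(E,Z)$. Put $\omega=\epsilon^2/(2\kappa)$, $\tau=\theta_A+\delta/\sqrt n$, $\Gamma=E^\top E$, and
$$\beta^{(u)}=\beta_0+\frac{\sqrt\omega\,g-u\theta_0}{\sqrt n},\qquad w=\sqrt n\,\beta_0+\frac{1+\omega}{\sqrt\omega}\,g.$$
For fixed $(t,u)\in\mathbb R^2$, let $\mathcal P_n(t,u)$ be the rejection probability of $\phi_n$ on the data
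$$M=A\beta^{(u)\top}+E,\qquad Y=A\tau+M\theta_0+E\big(th/\sqrt n-u\Gamma^{-1}w\big)+Z. \tag{9}$$
At $(1,0)$, this is a mixture of alternatives with $\theta=\theta_0+h/\sqrt n$, and $\mathbb P(\beta^{(0)}\in\mathcal B_\epsilon)\to1$. Hence $\mathrm{Pow}_\epsilon(\phi_n)\le\mathcal P_n(1,0)+o(1)$. Define
$$m=\frac{b+(1+\omega)\kappa}{1-\kappa},\qquad v_*=\sigma_E^2+m\ge v_\kappa.$$

*Step 2: the test is flat on a line.* For fixed $y\neq0$, we have $\|y\|^2/(y^\top\Gamma^{-1}y)\sim\chi^2_{n-p+1}$. Conditioning on $g$ and polarizing gives $\sqrt n\,\beta^{(u)\top}\Gamma^{-1}w\to m$ in probability. Also $\beta^{(u)\top}h\to\delta$.

Choose $c_1,c_2$ so that
$$\theta^{(u)}=\theta_0+c_1h/\sqrt n,\qquad v=c_2h/\sqrt n-u\Gamma^{-1}w$$
are both orthogonal to $\beta^{(u)}$. Then $c_1\to u\sigma_E^2/\delta$, $c_2\to um/\delta$ in probability, and $\|Ev\|=O_P(1)$.

If $t\delta=uv_*$, the outcome in (9) equals
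$$A(\tau+\beta^{(u)\top}\theta_0)+E\{\theta^{(u)}+v+o_P(1)h/\sqrt n\}+Z,$$
and the vector in braces is a function of $(g,\Gamma)$. Condition on $g$ and apply Lemma 3 at $(\beta^{(u)},\theta^{(u)})$, with $S_0$ the union of supports in (B2).

Since $r\to\infty$ and $\|Ev\|=O_P(1)$, the conditional rejection probability given $(g,\Gamma)$ tends to $\alpha$ in probability. Its derivative in $t$ tends to zero in probability, and is dominated by $\|Eh\|/\sqrt n$, which is bounded in $L^2$. Thus
$$\mathcal P_n(t,u)\to\alpha,\qquad \partial_t\mathcal P_n(t,u)\to0\qquad\text{whenever }t\delta=uv_*. \tag{10}$$
The derivative bound in Lemma 3 also shows that $\partial_t^2\mathcal P_n$ is uniformly bounded.

*Step 3: local asymptotic normality.* Put $a=A/\sqrt n$, $\xi=E^\top a$, $U=PM\bar W^{-1}$ and $k=PMh/\sqrt n$. Then $\Gamma=\bar W+\xi\xi^\top$ and $U^\top U=\bar W^{-1}$. Since $\kappa<1$, the smallest singular value bound for Gaussian matrices [16, Theorem II.13] gives $\|\bar W^{-1}\|=O_P(1/n)$. The Sherman–Morrison formula yields
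$$E\Gamma^{-1}-U=\frac{(a-U\xi)\,\xi^\top\bar W^{-1}}{1+\xi^\top\bar W^{-1}\xi}.$$
As $\xi$ is independent of $(\bar W,w)$,
$$\|(E\Gamma^{-1}-U)w\|\le|\xi^\top\bar W^{-1}w|=o_P(1).$$
Likewise $\|Eh/\sqrt n-k\|=o_P(1)$.

Given $M$, the vector $w$ is Gaussian with mean $\sqrt n\beta_0+\Pi(x-\sqrt n\beta_0)$ and covariance $(1+\omega)\Pi/\omega$. This mean is within $O_P(1)$ of $x$, and $\|U\|=o_P(1)$. Integrating out $w$ changes the conditional covariance of $Z-uUw$ from $I_n$ by a matrix of Frobenius norm $O(\|\bar W^{-1}\|_F)=o_P(1)$.

The law (9) is therefore within $o(1)$ in total variation of the law with the same $M$ and
$$Y=A\tau+M\theta_0+tk-uUx+Z.$$
Relative to $(0,0)$, and evaluated under that law, the latter family has log-likelihood ratio
$$-u\,\theta_0^\top x-\tfrac12u^2\|\theta_0\|^2+(tk-uUx)^\top Z-\tfrac12\|tk-uUx\|^2.$$
Here $\theta_0^\top x\sim N(0,\|\theta_0\|^2)$, and $Z$ is independent of $M$. Moreover, in probability,
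$$\|k\|^2\to\ell,\qquad k^\top Ux=h^\top x/\sqrt n\to\delta,\qquad \|Ux\|^2=x^\top\bar W^{-1}x\to m.$$
The family is thus locally asymptotically normal with information matrix
$$\begin{pmatrix}\ell&-\delta\\-\delta&v_*\end{pmatrix}.$$
This matrix is nonsingular because $\delta^2\le b\ell<v_*\ell$.

*Step 4: the limit experiment.* Along a further subsequence, $\mathcal P_n$ converges pointwise to the power function $\mathcal P$ of a test in the limiting Gaussian shift experiment [17, Theorem 15.1]. The bound on $\partial_t^2\mathcal P_n$ gives convergence of $\partial_t\mathcal P_n$ as well.

By (10), $\mathcal P=\alpha$ and $\partial_t\mathcal P=0$ on the line $t\delta=uv_*$. Hence $\partial_u\mathcal P=0$ there too. So $u\mapsto\mathcal P(1,u)$ is a power function in a one-dimensional Gaussian shift with information $v_*$, having value $\alpha$ and slope zero at $u=\delta/v_*$.

Under these two constraints, the two-sided $z$-test has the largest power at every other point [14, Section 4.2]. Therefore
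$$\mathcal P(1,0)\le\pi(\delta/\sqrt{v_*})\le\pi(\delta/\sqrt{v_\kappa}).\qquad\blacksquare$$

## Appendix B Lemmas

**Lemma 1.** The function $f$ is smooth, even and positive, and $(z-\partial_z)^2f=\varphi-\alpha$. For each $k$, $|f^{(k)}(z)|\le c_k(1+|z|)^{-k-2}$. Moreover, $z^2f(z)$ has a finite limit as $|z|\to\infty$.

**Proof.** The function
$$F(z)=e^{-z^2/2}f(z)=\int_z^\infty(y-z)\{\varphi(y)-\alpha\}e^{-y^2/2}\,dy$$
satisfies $F''=(\varphi-\alpha)e^{-z^2/2}$, which is the stated equation. By (5), $F'(0)=0$, so $F$ is even.

On $[0,\infty)$, $F''$ changes sign once, from negative to positive, and $F'(0)=F'(\infty)=0$. Hence $F'\le0$ there. Since $F$ is positive for large $z$, it is positive everywhere.

For large $z$, $f$ is a constant multiple of $\int_0^\infty te^{-zt-t^2/2}dt$. This gives the remaining claims. ∎

**Lemma 2.** As $\min(\nu,d)\to\infty$ with $d\ge p$, uniformly over data for which $(A,M,Y)$ has full column rank,
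$$\int\Psi^2\,dO=O(1),\qquad \int\Psi\,dO=\chi(\bar J/d)\{\varphi(T)-\alpha\}+o(1).$$

**Proof.** Put $\varepsilon=\min(\nu,d)^{-1/2}$.

*Step 1: expansion of $\Psi$.* In addition to (4), define
$$u_i=\sqrt{\nu/\rho}\;e_i^\top\vartheta,\qquad v_i=\nu e_i^\top W^{-1}x,\qquad w_{ij}=\nu e_i^\top W^{-1}e_j.$$
On functions of $(Q,X,K,u,v,w)$, the chain rule gives
$$\begin{aligned}
\mathsf a_i&:=e_i^\top\nabla_x=u_i\partial_Q+2v_i\partial_X+\textstyle\sum_jw_{ij}\partial_{v_j},\\
\mathsf b_i&:=\sqrt{\nu\rho}\,e_i^\top W^{-1}\nabla_\vartheta=v_i\partial_Q+2\lambda u_i\partial_K+\textstyle\sum_jw_{ij}\partial_{u_j},\\
\mathsf c&:=\sqrt{\nu\rho}\,x^\top W^{-1}\nabla_\vartheta=X\partial_Q+2\lambda Q\partial_K+\textstyle\sum_jv_j\partial_{u_j},\\
\mathsf d&:=-2\rho\partial_\rho=Q\partial_Q+2K\partial_K+\textstyle\sum_ju_j\partial_{u_j}.
\end{aligned}$$
For such a function $F$, we have $\mathcal D_i(\rho^{i/2}F)=\rho^{(i-1)/2}L_iF$, where
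$$L_i=(Q-u_i\mathsf a_i)\Big(1+\frac{i-2-\mathsf d}{\nu}\Big)-\mathsf c+\mathsf a_i\mathsf b_i.$$
Thus $\Psi=L_1L_2H$.

Call a term *minor* if its coefficient contains one of the factors $v_1,v_2,w_{12},\lambda,1/\nu$. If $F$ does not involve $u_i$ or $v_i$, the formulas above show that
$$L_iF=(Q-t_i\partial_Q)F+\text{minor terms},\qquad t_i=X+u_i^2-w_{ii}.$$
The function $L_2H$ does not involve $u_1$ or $v_1$, and $Q-t_1\partial_Q$ maps minor terms to minor terms. With $z=Q/\sqrt J$, it follows that
$$\Psi=\chi(J/d)\Big\{z^2f-\frac{t_2}{J}zf'-\frac{t_1}{J}(zf)'+\frac{t_1t_2}{J^2}f''\Big\}+\text{minor terms}. \tag{11}$$

To bound the terms, assign weight 1 to $Q$ and $u_i$, weight 2 to $X,K,v_i,w_{ij},\lambda$, and weight 0 to $1/\nu$. Each $L_i$ is homogeneous of weight 1. It raises the power of $Q$, less the number of $Q$-derivatives, by at most one. Hence $\Psi$ is a fixed linear combination of terms
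$$\mathfrak m\,Q^j\partial_Q^k\partial_J^lH,\qquad j\le k+2,$$
where $\mathfrak m$ is a monomial of weight $2-j+k+2l$ in the variables other than $Q$. Lemma 1 gives
$$|Q^j\partial_Q^k\partial_J^lH|\le c\,J^{-(2-j+k+2l)/2}\,\mathbb I\{J\ge d/4\}.$$
Each term therefore vanishes for $J<d/4$. Otherwise, it is at most a constant times $|\mathfrak m|$ evaluated at
$$X/J,\quad K/J,\quad u_i/\sqrt J,\quad v_i/J,\quad w_{ij}/J,\quad\lambda/J,\quad1/\nu. \tag{12}$$

*Step 2: removing two random rows.* Fix the data, so that only $O$ is random. Write $O_L(y)$ for a quantity whose $L^k(dO)$ norm is at most $c_ky$, for each fixed $k$ and all large $\nu$. The constants do not depend on the data or on $(n,p,d)$. Put $S=\bar X+\bar K+d$.

All variables in Step 1 are invariant under linear changes of the mediators and under rescaling of $Y$. We may thus assume $\bar W=I_p$ and $\nu\bar\rho=1$. Then
$$\bar X=\nu\|x\|^2,\qquad \bar K=\nu^2\|\hat\theta\|^2/n,\qquad \bar Q=\nu x^\top\hat\theta.$$
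Let $\mathcal E=(e_1,e_2)$, and let $\mathbf r\in\mathbb R^2$ hold the first two entries of $O^\top(Y-M\hat\theta)$. Put $G=(I_2-\mathcal E^\top\mathcal E)^{-1}$ and $R=\nu\rho$. The least-squares deletion formulas read
$$W^{-1}=I_p+\mathcal EG\mathcal E^\top,\qquad \vartheta=\hat\theta-\mathcal EG\mathbf r,\qquad R=1-\mathbf r^\top G\mathbf r.$$
Consequently,
$$\begin{gathered}
w=\nu\mathcal E^\top\mathcal EG,\qquad v=\nu G\mathcal E^\top x,\qquad X=\bar X+v^\top\mathcal E^\top x,\\
Q=\frac{\bar Q-v^\top\mathbf r}{\sqrt R},\qquad u=\frac{\nu\mathcal E^\top\hat\theta-w\mathbf r}{\sqrt R},\qquad K+\lambda\nu=(\bar K+\lambda\nu)\frac{R'}{R},
\end{gathered} \tag{13}$$
where $R'$ is the fraction of $\|PY\|^2$ carried by the retained rows.

Stacked together, $\mathcal E$ and $\mathbf r^\top$ are the first $p+1$ rows of a uniform orthonormal 2-frame in $\mathbb R^{n-1}$. Represent this frame as $\mathcal G\Omega^{-1/2}$, where $\mathcal G$ is standard Gaussian and $\Omega=\mathcal G^\top\mathcal G$. Split $\Omega=\Omega_1+\Omega_2$ according to the first $p$ and the last $\nu+2$ rows. Then $G=\Omega^{1/2}\Omega_2^{-1}\Omega^{1/2}$. Moment bounds for $2\times2$ Wishart matrices and their inverses give
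$$\lambda G=I_2+O_L(\nu^{-1/2}),\qquad n\mathcal E^\top\mathcal E=pI_2+O_L(\sqrt p),$$
$$\mathcal E^\top x=O_L(\|x\|/\sqrt n),\qquad \mathbf r=O_L(n^{-1/2}).$$
Also $R\sim\mathrm{Beta}(\nu/2,1)$ and $R'\sim\mathrm{Beta}((n-3)/2,1)$. Both variables and their reciprocals are therefore $1+O_L(1/\nu)$. Finally,
$$\nu\mathcal E^\top\hat\theta-p\mathbf r=\varsigma\,(\Omega/n)^{-1/2}\zeta,\qquad \zeta\sim N_2(0,I_2),\quad \varsigma^2=\bar K+p^2/n\le S.$$

Insert these estimates in (13), using $p\le d\le S$ and $\lambda d\ge\min(\nu,d)/5$. We obtain
$$\begin{gathered}
w=pI_2+O_L(\sqrt p+p/\sqrt\nu)=pI_2+O_L(\varepsilon S),\\
v=O_L\big(\sqrt{\bar X/\lambda}\big)=O_L(\varepsilon S),\qquad u=\varsigma\zeta+O_L(\varepsilon\sqrt S),\\
X=\bar X+O_L(\varepsilon S),\qquad K=\bar K+O_L(\varepsilon S),\qquad \sqrt R\,Q=\bar Q+O_L(\varepsilon\sqrt S).
\end{gathered} \tag{14}$$
Since $\bar X+\varsigma^2-p=\bar J-3p/n$, this implies
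$$t_i=\bar J+\varsigma^2(\zeta_i^2-1)+O_L(\varepsilon S). \tag{15}$$

We have $\bar X\le X$, and the last identity in (13) gives $\bar K\le(K+1)O_L(1)$. On $\{J\ge d/4\}$ we also have $X+K+d\le9J$. Hence $(S/J)\mathbb I\{J\ge d/4\}=O_L(1)$.

On that event, all quantities in (12) are $O_L(1)$, and those corresponding to minor factors are $O_L(\varepsilon)$. By Hölder's inequality, $\Psi=O_L(1)$ and the minor terms are $O_L(\varepsilon)$. This proves the first claim.

*Step 3: the limit.* Take any sequence of data sets with $\varepsilon\to0$. Pass to a subsequence on which $\bar J/d$ and $T$ converge in $[-\infty,\infty]$. It suffices to prove the second claim along it.

If $\lim\bar J/d<1/4$, then $S=O(d)$, and (14) shows that the event $J\ge d/4$ has probability tending to zero. Since $\Psi$ is bounded in $L^2$, we get $\int\Psi\,dO\to0$. Also $\chi(\bar J/d)=0$ eventually.

Otherwise $S/\bar J$ is bounded. By (14), in probability,
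$$J/\bar J\to1,\qquad z\to\lim T,\qquad \chi(J/d)-\chi(\bar J/d)\to0.$$
By Lemma 1, the four functions of $z$ in (11) extend continuously to $[-\infty,\infty]$. By (15),
$$t_i/J=1+(\varsigma^2/\bar J)(\zeta_i^2-1)+o_P(1).$$
The leading terms for $i=1,2$ are independent and have mean one. Uniform integrability now gives
$$\int\Psi\,dO=\chi(\bar J/d)\,\{z^2f-2zf'-f+f''\}\big|_{z=T}+o(1).$$
The expression in braces is $(z-\partial_z)^2f=\varphi-\alpha$. ∎

**Lemma 3.** Let $\phi$ be similar on $\Xi(s)$. Fix $\tau\in\mathbb R$, $\beta\ne0$, and $\theta_0\perp\beta$ supported in a set $S_0$ with $r=s-|S_0|\ge1$. The function
$$F(v)=\mathbb E\big[\phi\big(A\beta^\top+E,\ A\tau+E(\theta_0+v)+Z\big)\,\big|\,E^\top E\big]-\alpha,\qquad v\in\mathbb R^p,$$
has a smooth version satisfying
$$|\partial_{v_1}\cdots\partial_{v_k}F|\le\sqrt{k!}\,\prod_{i=1}^k\|Ev_i\|. \tag{16}$$
Almost surely, the following hold simultaneously for all $v\perp\beta$.

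1. $|F(v)|\le\|Ev\|^r/\sqrt{r!}$. If $s=p$, then $F(v)=0$.
2. If $\phi$ is unbiased and $h$ is a fixed vector supported in $S_0$, then $|\partial_hF(v)|\le\sqrt{r+1}\,\|Eh\|\,\|Ev\|^r/\sqrt{r!}$.

**Proof.** Define the conditional expectation by replacing $E$ with $OE$ and averaging over $Z$ and a uniform $n\times n$ orthogonal matrix $O$. This version does not depend on $\Sigma$.

Differentiating the Gaussian density of $Z$ expresses a $k$th derivative as the expectation of $\phi$ times a Hermite product of $k$ linear forms in $Z$. These forms have standard deviations $\|Ev_i\|$. The Hermite product has $L^2$ norm at most $\sqrt{k!}\prod_i\|Ev_i\|$, which proves (16).

Let $v\perp\beta$ with $\|v\|_0\le r$. Then $\theta_0+v$ is an $s$-sparse null coefficient, so $\mathbb EF(v)=0$ for every $\Sigma\in\mathcal O$. The law of $E$ is an exponential family with natural statistic $E^\top E$, and its natural parameter ranges over an open set. This statistic is therefore complete [14, Theorem 4.3.1], whether or not $p\le n$.

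Hence $F(v)=0$ almost surely. By continuity, this holds for all such $v$ simultaneously. If $s=p$, the argument applies to all $v\perp\beta$.

Choose $j$ with $\beta_j\ne0$. Parametrize $\beta^\perp$ by the coordinates $(v_i)_{i\ne j}$, solving for $v_j$. A partial derivative of order at most $r-1$ involves at most $r-1$ of these coordinates. At zero, it can thus be computed within a subspace of $r$-sparse vectors, on which $F$ vanishes.

All derivatives of $F|_{\beta^\perp}$ of order below $r$ therefore vanish at zero, including those in dense directions. Taylor's theorem and (16) give the first assertion.

If $\phi$ is unbiased, then for each $r$-sparse $v\perp\beta$ the function $t\mapsto\mathbb EF(v+th)$ has a minimum at zero. Thus $\mathbb E\,\partial_hF(v)=0$ for every $\Sigma\in\mathcal O$. Applying the same argument to $\partial_hF$ gives the second assertion. ∎

## References

[1] Lin, Y., Guo, Z., Sun, B., Lin, Z.: Testing high-dimensional mediation effect with arbitrary exposure–mediator coefficients. arXiv:2310.05539.

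[2] Baron, R.M., Kenny, D.A.: The moderator–mediator variable distinction in social psychological research. *J. Pers. Soc. Psychol.* 51, 1173–1182 (1986).

[3] VanderWeele, T.J., Vansteelandt, S.: Mediation analysis with multiple mediators. *Epidemiol. Methods* 2, 95–115 (2014).

[4] Sobel, M.E.: Asymptotic confidence intervals for indirect effects in structural equation models. *Sociol. Methodol.* 13, 290–312 (1982).

[5] Zhou, R.R., Wang, L., Zhao, S.D.: Estimation and inference for the indirect effect in high-dimensional linear mediation models. *Biometrika* 107, 573–589 (2020).

[6] Guo, X., Li, R., Liu, J., Zeng, M.: Statistical inference for linear mediation models with high-dimensional mediators and application to studying stock reaction to COVID-19 pandemic. arXiv:2108.12329.

[7] Lahiry, S., Mukherjee, R., Sur, P.: Inference in high-dimensional linear mediation models. arXiv:2611.25864.

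[8] Miles, C.H., Chambaz, A.: Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

[9] van Garderen, K.J., van Giersbergen, N.: A nearly similar powerful test for mediation. arXiv:2012.11342.

[10] Hillier, G., van Garderen, K.J., van Giersbergen, N.: Improved tests for mediation. arXiv:2403.02144.

[11] Wijsman, R.A.: Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045 (1958).

[12] Linnik, Yu.V.: *Statistical Problems with Nuisance Parameters.* American Mathematical Society (1968).

[13] Stein, C.M.: Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151 (1981).

[14] Lehmann, E.L., Romano, J.P.: *Testing Statistical Hypotheses*, 3rd edn. Springer (2005).

[15] Ben-Haim, Z., Eldar, Y.C.: The Cramér–Rao bound for estimating a sparse parameter vector. *IEEE Trans. Signal Process.* 58, 3384–3389 (2010).

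[16] Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland (2001).

[17] van der Vaart, A.W.: *Asymptotic Statistics.* Cambridge University Press (1998).
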